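# Robust Polyhedral Gauß–Seidel Needs One Direction per Class of Parallel Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral Gauß–Seidel method converges if it searches along all edges of a polyhedral decomposition. We study how far additional fixed directions can accelerate it. The energy is a quadratic plus a polyhedral convex function with pointed cells. The directions may depend on the matrix but not on the load, and we take the worst case over all matrices with condition number at most $\kappa$. We show that a rate independent of $\kappa$ is attainable precisely when there are at least as many directions as classes of parallel faces of positive dimension. We also determine the exact number of directions at which the iteration count stops growing linearly in $\kappa$. For bound constraints in $\mathbb R^n$, $n\ge3$, these numbers are $2^n-1$ and $n+\binom{n}{\lceil n/2\rceil}$. For such constraints and large $n$, any $m\le 2^{(1-\delta)n}$ directions need at least $c_\delta\,\kappa n/\log m$ line searches. The lower bounds hold for every order and damping of the steps. The upper bounds use damped cyclic sweeps or exact greedy steps.

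## 1 The Number of Search Directions

Let $n\ge 2$. We look for the minimizer $x^*$ of

$$J(x)=\tfrac12\langle Ax,x\rangle-\langle f,x\rangle+\varphi(x),$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $f\in\mathbb R^n$. The function $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is fixed and satisfies:

(A1) the epigraph of $\varphi$ is a polyhedron, given by $N$ inequalities;

(A2) $\operatorname{dom}\varphi$ has interior points, and the epigraph contains no line.

The basic example is the indicator function $\chi_{\mathcal C}$ of a full-dimensional polytope $\mathcal C$. In general, $\operatorname{dom}\varphi$ is decomposed into the maximal polyhedra on which $\varphi$ is affine. These cells and their nonempty faces are the *faces of $\varphi$*. Put

$$\mathcal L=\{\operatorname{lin}F \mid F \text{ a face of }\varphi,\ \dim F\ge1\},\qquad \operatorname{lin}F:=\operatorname{span}(F-F),$$

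and let $\mathcal L_k$ be the set of $k$-dimensional members of $\mathcal L$. Thus $\mathcal L_1$ consists of the edge directions.

Let $\mathcal E=\{v_1,\dots,v_m\}$ be a list of nonzero search directions. A *step* along $v\in\mathcal E$ with damping $\omega\in(0,1]$ is the map

$$x\mapsto x+\omega\,\alpha(x,v)\,v,\qquad \alpha(x,v)=\operatorname*{arg\,min}_{t\in\mathbb R}J(x+tv).$$

A *sweep* makes one step along each of $v_1,\dots,v_m$ in turn. For $\omega=1$ this is the polyhedral Gauß–Seidel method of Gräser and Sander [4], and for $\omega<1$ it is an instance of their inexact method. They proved that it converges if $\mathcal E$ contains the edge directions, and noted that it is very slow.

Without the term $\varphi$, slowness can be cured by the choice of $\mathcal E$: one exact sweep along $n$ conjugate directions solves the problem for every $f$. We ask how many directions the cure takes when $\varphi$ is present.

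Write $\Delta(x)=J(x)-J(x^*)$. Let $T(A,\mathcal E,\omega)\in\mathbb N\cup\{\infty\}$ be the least number of sweeps that halves $\Delta$ for every $f$ and every initial iterate in $\operatorname{dom}\varphi$. Define

$$T_m(\kappa)=\sup_{\operatorname{cond}A\le\kappa}\ \ \inf_{|\mathcal E|\le m,\ \omega\in(0,1]}\ T(A,\mathcal E,\omega).$$

So the directions, their order and the damping are chosen with full knowledge of $A$ and $\varphi$, but they must serve all loads. This is the situation in a time-stepping scheme with a fixed matrix.

For a subspace $W\subset\mathbb R^n$ let

$$\mathcal D(W)=\{L\cap W\mid L\in\mathcal L,\ \dim(L\cap W)=1\}.$$

The answer is governed by three integers $m_0\le m_1\le m_*$, namely

$$m_0=|\mathcal L_1|,\qquad m_1=\max_W|\mathcal L_1\cup\mathcal D(W)|,\qquad m_*=|\mathcal L|.$$

**Theorem 1.** *Let $\varphi$ satisfy (A1) and (A2). There are $c,C,\eta>0$, depending only on $\varphi$, such that the following holds for all $\kappa\ge1$.*

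1. *If $m<m_0$, then $T_m(\kappa)=\infty$.*
2. *If $m_0\le m<m_1$, then $c\kappa\le T_m(\kappa)\le C\kappa$.*
3. *If $m_1\le m<m_*$, then $c\kappa^{1/(n-1)}\le T_m(\kappa)\le C\kappa^{1-\eta}$. Moreover, $T_{m_*-1}(\kappa)\le C\kappa^{1/(n-1)}$.*
4. *If $m\ge m_*$, then $T_m(\kappa)$ is bounded by a constant that depends only on $n$ and $N$.*

We will see that $m_1\ge m_*/(n-1)$. Hence the edge directions of [4] already give the best exponent of $\kappa$, unless the number of directions comes within a factor $n-1$ of $|\mathcal L|$.

**Example 1.** *For $\varphi=\chi_{[0,1]^3}$ the thresholds are $3$, $6$ and $7$. The number of sweeps is of order $\kappa$ with three, four or five directions, of order $\sqrt\kappa$ with six, and bounded with seven.*

**Remark.** *The lower bounds are proved for arbitrary sequences of steps along $\mathcal E$, even if order and damping are chosen with knowledge of $x^*$. The upper bounds are proved for sweeps with $\omega=\frac12$ in any order. They also hold for greedy steps, that is, exact steps along the direction of largest decrease. We do not prove them for undamped cyclic sweeps, and we do not determine the exact exponent for $m_1\le m\le m_*-2$.*

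The constants in Theorem 1 depend on the dimension. For bound constraints we make this dependence explicit. Logarithms are to base two.

**Theorem 2.** *Let $\varphi=\chi_{[0,1]^n}$ and $\delta\in(0,1)$. There are $c_\delta>0$ and $n_\delta$ such that the following holds for $n\ge n_\delta$ and $\kappa\ge1$.*

1. *There is a matrix $A$ with $\operatorname{cond}A\le\kappa$ and the following property. For every set of $m$ directions, $2\le m\le2^{(1-\delta)n}$, there are a load and an initial iterate for which halving $\Delta$ takes at least $c_\delta\,\kappa n/\log m$ steps.*
2. *If $n^2\le m\le2^n$ and $\kappa\ge\log m$, there is a set of at most $m$ directions for which $C\kappa n/\log m$ greedy steps halve $\Delta$, for all $A$ with $\operatorname{cond}A\le\kappa$, all loads and all initial iterates. Here $C$ is an absolute constant.*

Random coordinate descent needs $O(\kappa n)$ steps in expectation [10]. In the worst case, polynomially many fixed directions therefore save only a factor of order $\log n$.

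The convergence theorem of [4] extends a result of Kornhuber and Krause [8] on the Gibbs simplex, and was generalized further in [5]. Neither [4] nor [5] gives a rate. For unconstrained quadratics, conjugate directions are classical [6]. Kovalev et al. [9] showed that adding $k$ eigenvectors to the coordinate directions removes the effect of the $k$ smallest eigenvalues. Theorems 1 and 2 show that, under bound constraints, no such enrichment of subexponential size removes the dependence on $\kappa$.

The earlier lower bounds known to us concern a prescribed family of directions. Sun and Ye [14] treat cyclic coordinate descent. Gladin and Ibodova [3] show that, for coordinate directions, bound constraints do not worsen the Gauß–Seidel contraction factor. The closest work is that of Park [11]. It gives an identity for the contraction factor of a given subspace decomposition for composite quadratic problems, together with sharp mesh-dependent bounds for monotone multigrid.

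Our lower bounds hold for all direction sets of a given size. On the other hand, our hard matrices are not finite element matrices. The bounds also do not apply to methods that build new directions from the current active set, such as the truncated corrections in [5]. They show that a small fixed set of directions cannot replace such corrections for general matrices.

Section 2 collects two facts about faces and spanning sets. The lower bounds of Theorem 1 are proved in Section 3 and the upper bounds in Section 4. Section 5 proves Theorem 2 and evaluates thresholds for polyhedral instances of the three applications in [4].

## 2 Faces and Spanning Sets

We write $|\cdot|$ for the Euclidean norm, and $\langle v,w\rangle_A=\langle Av,w\rangle$ with norm $\|\cdot\|_A$.

The faces of $\varphi$ are the projections of those faces of the epigraph that lie in the graph of $\varphi$. By (A2) they are pointed, and $\mathbb R^n\in\mathcal L$. A polyhedron given by $N$ inequalities has at most $2^N$ nonempty faces, so $m_*\le2^N$.

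**Lemma 1.** *Let $W\subset\mathbb R^n$ be a subspace.*

1. *For each $L\in\mathcal L$, the space $L\cap W$ is spanned by the lines of $\mathcal D(W)$ that it contains. In particular, $L$ is spanned by lines of $\mathcal L_1=\mathcal D(\mathbb R^n)$.*
2. *If $W$ has codimension $k\ge1$, then some $L\in\mathcal L_k$ satisfies $L\cap W=\{0\}$.*

*Proof.* Let $F$ be a face of $\varphi$ and $x\in F$. The section $Q=F\cap(x+W)$ is a pointed polyhedron. Let $y$ be a relative interior point of a face $Q'$ of $Q$, and let $F'$ be the face of $F$ that has $y$ in its relative interior. Then $Q'=F'\cap(x+W)$ and

$$\operatorname{lin}Q'=\operatorname{lin}F'\cap W.\tag{1}$$

For the first claim take $F$ with $\operatorname{lin}F=L$ and $x$ in its relative interior. The space $\operatorname{lin}Q=L\cap W$ is spanned by the edge directions of $Q$, which belong to $\mathcal D(W)$ by (1).

For the second claim take $\dim F=n$. Every section $Q$ has a vertex. By (1), $F$ is therefore covered by finitely many sets $F'+W$ with $\operatorname{lin}F'\cap W=\{0\}$. One of them has dimension $n$, and then $\dim F'=k$. □

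The following notion measures how well the directions in a subspace span it.

**Definition 1.** *Fix an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$, and let $\gamma\in(0,1]$. A set $\mathcal E$ of nonzero vectors $\gamma$-spans a subspace $L$ if for every nonzero $w\in L$ there is $v\in\mathcal E\cap L$ with $|(v,w)|\ge\gamma\|v\|\|w\|$.*

We verify this property by stable decompositions, as is usual for subspace correction methods [15].

**Lemma 2.** *Suppose that $\mathcal E$ $\gamma$-spans each of the subspaces $L_1,\dots,L_r\subset L$. Suppose also that each $w\in L$ is a sum of vectors $w_i\in L_i$ with $\sum_i\|w_i\|\le K\|w\|$. Then $\mathcal E$ $(\gamma/K)$-spans $L$.*

*Proof.* Let $P_i$ be the orthogonal projection onto $L_i$. From $\|w\|^2=\sum_i(w_i,P_iw)$ we get $\|P_iw\|\ge\|w\|/K$ for some $i$. Apply Definition 1 to $P_iw$, and use $(v,w)=(v,P_iw)$ for $v\in L_i$. □

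In particular, a set that contains an orthogonal basis of $L\subset\mathbb R^n$ $n^{-1/2}$-spans $L$.

## 3 Lower Bounds

The argument has two parts:

1. a suitable load confines the iteration to a prescribed face, where only the directions parallel to that face act;
2. for a suitable matrix, different faces need different directions.

### 3.1 Confining the Iteration to a Face

**Lemma 3.** *Let $L\in\mathcal L$, $0\ne w\in L$ and $\gamma\ge0$. Assume that*

$$|\langle v,w\rangle_A|\le\gamma\|v\|_A\|w\|_A\qquad\forall v\in\mathcal E\cap L.$$

*Then there are $f$ and $x^0\ne x^*$ such that every sequence of steps along $\mathcal E$ that halves $\Delta(x^0)$ has length at least $1/(12\gamma^2)$. If $\gamma=0$, there is no such sequence.*

*Proof.* Normalize $w$ and all $v\in\mathcal E$ in $\|\cdot\|_A$. Let $F$ be a face with $\operatorname{lin}F=L$, and let $x^*$ be a relative interior point of $F$. Faces of polyhedra are exposed. Hence there are $\xi\in\mathbb R^n$ and $r\in\mathbb R$ such that $\psi=\varphi-\langle\xi,\cdot\rangle-r$ is nonnegative and vanishes exactly on $F$. For $f=Ax^*+\xi$ the minimizer is $x^*$, and

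$$\Delta(x)=\tfrac12\|x-x^*\|_A^2+\psi(x).$$

For $v\notin L$, the polyhedral function $t\mapsto\psi(x^*+tv)$ vanishes only at $t=0$. So there is $\beta>0$ with $\psi(x^*+tv)\ge\beta|t|$ for all $t$ and all $v\in\mathcal E\setminus L$. Choose $\epsilon\in(0,\beta]$ so small that

$$U=\{x\in x^*+L\mid\|x-x^*\|_A\le\epsilon\}\subset F.$$

Let $x\in U$ and $v\in\mathcal E\setminus L$. Since $\psi(2x^*-x)=0$, convexity gives $\psi(x+tv)\ge2\psi(x^*+tv/2)\ge\beta|t|$. Therefore

$$\Delta(x+tv)-\Delta(x)\ge(\beta-\epsilon)|t|+t^2/2,$$

and a step along $v$ does not move $x$.

Now let $v\in\mathcal E\cap L$. The point of $x+\mathbb Rv$ that is closest to $x^*$ in $\|\cdot\|_A$ lies in $U$, so it is the line minimizer of $J$. A step thus adds $tv$ with $t=-\omega\langle x-x^*,v\rangle_A$. It stays in $U$, and it reduces $\|x-x^*\|_A^2$ by

$$(2\omega-\omega^2)\langle x-x^*,v\rangle_A^2\ge t^2.$$

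Start at $x^0=x^*+\epsilon w$. The step lengths satisfy $\sum_jt_j^2\le\epsilon^2$. After $k$ steps,

$$\|x-x^*\|_A\ge\langle x-x^*,w\rangle_A\ge\epsilon-\gamma\sum_{j\le k}|t_j|\ge\epsilon(1-\gamma\sqrt k).$$

Halving $\Delta$ therefore requires $\gamma^2k\ge(1-2^{-1/2})^2>1/12$. □

### 3.2 Matrices with Spectral Gaps

**Lemma 4.** *Let $\mathbb R^n=W_0\supset W_1\supset\dots\supset W_j$ be subspaces, $j\ge1$, and put $\mathcal D=\bigcup_{i=0}^j\mathcal D(W_i)$. There is $c>0$ such that $T_m(\kappa)\ge c\kappa^{1/j}$ for all $m<|\mathcal D|$ and $\kappa\ge1$.*

*Proof.* Put $R=\kappa^{1/j}$ and $W_{j+1}=\{0\}$. Let $A$ act as multiplication by $R^{-i}$ on $W_i\cap W_{i+1}^\perp$ for $i=0,\dots,j$. Then $\operatorname{cond}A\le\kappa$.

Choose $\rho>0$ such that no Euclidean unit vector is at distance less than $\rho$ from two lines of $\mathcal D$. Let $\mathcal E$ consist of fewer than $|\mathcal D|$ unit vectors. Then some line $\ell=L\cap W_i$ of $\mathcal D$ has distance at least $\rho$ from all of them. Let $w$ span $\ell$.

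If $i=0$, then $\mathcal E\cap L$ is empty and Lemma 3 applies with $\gamma=0$.

Let $i\ge1$. The seminorms $\operatorname{dist}(\cdot,W_i)$ and $\operatorname{dist}(\cdot,\ell)$ have the same kernel on $L$. Hence $\operatorname{dist}(v,W_i)\ge\rho'$ for all $v\in\mathcal E\cap L$, where $\rho'>0$ is independent of $\kappa$ and $\mathcal E$. Both $W_i$ and $W_i^\perp$ are invariant under $A$, so

$$\|v\|_A\ge\rho'R^{-(i-1)/2},\qquad|\langle v,w\rangle_A|\le R^{-i/2}\|w\|_A.$$

Lemma 3 applies with $\gamma^2=1/(\rho'^2R)$. Since a sweep has fewer than $|\mathcal D|$ steps, the claim follows. □

*Proof of the lower bounds in Theorem 1.* If $m<m_0$, some $L\in\mathcal L_1$ contains no search direction, and Lemma 3 gives part 1. For part 2, use Lemma 4 with $j=1$ and a subspace $W_1$ that attains $m_1$.

For part 3, choose a flag $W_0\supset\dots\supset W_{n-1}$ with $\dim W_i=n-i$ in general position. By this we mean that

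$$\dim(M\cap W_i)=\max\{0,\dim M-i\}$$

for each of the finitely many spaces $M=L\cap L'$ with $L,L'\in\mathcal L$. For $L\in\mathcal L_k$, the space $\ell_L=L\cap W_{k-1}$ is a line. If $L'\ne L$ and $\dim L'\le k$, then $\dim(L\cap L')\le k-1$, so $\ell_L\not\subset L'$. The $m_*$ lines $\ell_L$ are thus distinct, and Lemma 4 applies with $j=n-1$. □

The same flag shows that

$$m_1\ge|\mathcal L_1|+|\mathcal L_k|,\qquad k=2,\dots,n.\tag{2}$$

Summing over $k$ gives $m_1\ge m_*/(n-1)$.

## 4 Construction of Search Directions

By Lemma 3, a fast method must span every $L\in\mathcal L$ well. We now prove a converse, with constants that do not depend on the shape of the faces. This independence is essential, because the faces degenerate in the geometry of $A$ as $\kappa\to\infty$.

### 4.1 Feasible Directions

In this subsection $(\cdot,\cdot)$ is any inner product on $\mathbb R^n$, and

$$P=\{z\mid a_i(z)\ge-s_i,\ i=1,\dots,N\},\qquad s_i\ge0,$$

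is any polyhedron containing $0$. We assume that $\mathcal E$ $\gamma$-spans $\operatorname{lin}F$ for every face $F$ of $P$. Constants depend only on $n$, $N$ and $\gamma$. We first treat vectors $d$ for which both $d$ and $-d$ are feasible.

**Lemma 5.** *Let $g$ be a linear functional, and let $d$ satisfy $g(d)=1$, $\|d\|\le1$ and $|a_i(d)|\le s_i$ for all $i$. Then some multiple $u$ of an element of $\mathcal E$ satisfies*

$$g(u)=1,\qquad\|u\|\le C,\qquad|a_i(u)|\le Cs_i\quad\forall i.$$

*Proof.* Restrict to the subspace on which $a_i=0$ whenever $s_i=0$. It contains $d$ and meets $P$ in a face. After rescaling the remaining $a_i$, we may assume that all $s_i=1$. Put

$$\|z\|_P^2=\|z\|^2+\sum_ia_i(z)^2,$$

and let $b_1,\dots,b_n$ be the coordinate functionals of an orthonormal basis for this norm.

For $(t,\theta)\in[0,1]\times[0,1]^n$, let $y(t,\theta)$ be the minimizer of

$$q_\theta(z)=\tfrac12\|z\|^2+\sum_ia_i(z)-\frac1{2n}\sum_j\theta_jb_j(z)$$

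on $P\cap\{g=t\}$. On $P$ we have $a_i(z)\ge|a_i(z)|-2$, and hence $q_\theta(z)\ge\frac12\|z\|_P-2N-\frac12$. The point $td$ is admissible, and $q_\theta(td)\le C$. It follows that

$$\|y(t,\theta)\|_P\le C.\tag{3}$$

Consider the grid of mesh size $2^{-N}$ in $[0,1]^{n+1}$. Assign to each grid point the face of $P$ that contains $y(t,\theta)$ in its relative interior. There are $(2^N+1)^{n+1}$ points and at most $2^N$ faces. So some face $F$ is assigned to a set $\Theta$ of more than $(2^N+1)^n$ points. For each of the $n+1$ coordinates, $\Theta$ then contains two points that differ in this coordinate only.

Put $L=\operatorname{lin}F$ and $L_0=L\cap\ker g$. Since $t$ is not constant on $\Theta$, we have $L_0\ne L$. Let $w\in L$ be orthogonal to $L_0$ with $g(w)=1$. Define $r_j\in L_0$ by $(r_j,z)=b_j(z)$ for all $z\in L_0$.

For $(t,\theta)\in\Theta$, the derivative of $q_\theta$ at $y(t,\theta)$ vanishes on $L_0$. Solving these linear conditions in the affine hull of $F$ gives

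$$y(t,\theta)=y_0+tw+\frac1{2n}\sum_j\theta_jr_j\qquad\text{on }\Theta,$$

with a fixed vector $y_0$. Take differences at the pairs of points found above. By (3), $\|w\|_P\le C$ and $\|r_j\|_P\le C$. The second bound gives $|b_j(z)|\le C\|z\|$ on $L_0$, that is,

$$\|z\|_P\le C\|z\|\qquad\forall z\in L_0.\tag{4}$$

Choose $v\in\mathcal E\cap L$ with $|(v,w)|\ge\gamma\|v\|\|w\|$. Since $(v,w)=g(v)\|w\|^2$, the vector $u=v/g(v)$ is well defined and $\|u\|\le\|w\|/\gamma$. Moreover $u-w\in L_0$ and $\|u-w\|\le\|u\|$. By (4),

$$\|u\|_P\le\|w\|_P+C\|u\|\le C,$$

which is the assertion. □

Next we drop the feasibility of $-d$, one constraint at a time.

**Lemma 6.** *There is $c\in(0,1]$ with the following property. For every $d\in P$ and every linear functional $g$ with $g(d)>0$, some multiple $u$ of an element of $\mathcal E$ satisfies*

$$u\in P,\qquad\|u\|\le\|d\|,\qquad g(u)\ge c\,g(d).$$

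*Proof.* Scale $g$ and the inner product so that $g(d)=\|d\|=1$. For $I\subset\{1,\dots,N\}$ and $K\ge1$, say that $z$ has *type* $(I,K)$ if

$$g(z)=1,\qquad\|z\|\le K,\qquad a_i(z)\ge0\ \ (i\in I),\qquad|a_i(z)|\le Ks_i\ \ (i\notin I).$$

The vector $d$ has type $(I,1)$ for $I=\{i\mid a_i(d)\ge0\}$.

Let $z$ have type $(I,K)$, and put $z'=z/(2K)$. The numbers $s_i'=s_i+a_i(z')$ satisfy $|a_i(z')|\le s_i'$ for all $i$, and $s_i'\le\frac32s_i$ for $i\notin I$. Apply Lemma 5, with its constant $C\ge1$, to the polyhedron $P-z'$, the vector $z'$ and the functional $2Kg$. Multiplying the result by $2K$, we obtain a multiple $u$ of an element of $\mathcal E$ with

$$g(u)=1,\qquad\|u\|\le3CK,\qquad|a_i(u)|\le3CKs_i\ \ (i\notin I).$$

If $a_i(u)\ge0$ for all $i\in I$, then $u/(3CK)$ lies in $P$ and has norm at most one, and we stop. Otherwise let $\tilde z$ be the last point on the segment from $z$ to $u$ at which $a_i\ge0$ for all $i\in I$. Then $a_{i_0}(\tilde z)=0$ for some $i_0\in I$. So $\tilde z$ has type $(I\setminus\{i_0\},3CK)$, and we repeat the argument with $\tilde z$.

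The process stops after at most $N+1$ rounds. This proves the claim with $c=(3C)^{-N-1}$. □

### 4.2 Decrease of the Energy

We return to the functional $J$ and put

$$G(x)=J(x)-\min_{v\in\mathcal E,\ t\in\mathbb R}J(x+tv).$$

Let $\sigma(A,\mathcal E)\in[1,\infty]$ be the least $\sigma$ such that $\Delta(x)\le\sigma G(x)$ for all $f$ and all $x\in\operatorname{dom}\varphi$. A greedy step multiplies $\Delta$ by at most $1-1/\sigma(A,\mathcal E)$.

**Lemma 7.** *Let $B$ be symmetric with $\lambda A\preceq B\preceq R\lambda A$ for some $\lambda>0$. Suppose that $\mathcal E$ $\gamma$-spans every $L\in\mathcal L$ with respect to $\langle\cdot,\cdot\rangle_B$. Then $\sigma(A,\mathcal E)\le CR$, where $C$ depends only on $n$, $N$ and $\gamma$.*

*Proof.* Scaling $B$, we may assume $\lambda=1$. Equip $\mathbb R^n\times\mathbb R$ with the norm $\|(z,r)\|^2=\|z\|_B^2+\epsilon^2r^2$. For a face $F$ of $\varphi$, let $\varphi_F$ be the linear part of $\varphi|_F$. Let $\hat{\mathcal E}$ consist of $(0,1)$, of all $(v,0)$ with $v\in\mathcal E$, and of all $(v,\varphi_F(v))$ with $v\in\mathcal E\cap\operatorname{lin}F$.

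For small $\epsilon$, the set $\hat{\mathcal E}$ $(\gamma/2)$-spans the direction space of every face of the epigraph. There are two cases.

- If the face lies in the graph of $\varphi$, its direction space is the graph of some $\varphi_F$. The inner product on it tends to $\langle\cdot,\cdot\rangle_B$ on $\operatorname{lin}F$ as $\epsilon\to0$.
- Any other face has direction space $\operatorname{lin}F'\times\mathbb R$, where $F'$ is a face of the polyhedron $\operatorname{dom}\varphi$. Since $F'$ is a union of faces of $\varphi$, we have $\operatorname{lin}F'\in\mathcal L$ or $\operatorname{lin}F'=\{0\}$. Lemma 2 applies with $K=\sqrt2$.

Let $x\in\operatorname{dom}\varphi$, $x\ne x^*$, and put

$$d=x^*-x,\qquad\hat d=(d,\varphi(x^*)-\varphi(x)),\qquad g(z,r)=\langle f-Ax,z\rangle-r.$$

Then $D:=g(\hat d)=\Delta(x)+\frac12\|d\|_A^2$. Take $\epsilon$ so small that also $\|\hat d\|^2\le2\|d\|_B^2$.

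Apply Lemma 6 to the epigraph, with the origin moved to $(x,\varphi(x))$. The first component of the resulting vector is a multiple $u$ of an element of $\mathcal E$, and

$$\langle f-Ax,u\rangle-\varphi(x+u)+\varphi(x)\ge cD,\qquad\|u\|_A^2\le2\|d\|_B^2\le4RD.$$

By convexity of $\varphi$,

$$J(x)-J(x+tu)\ge tcD-2t^2RD\qquad\forall t\in[0,1].$$

The choice $t=c/(4R)$ gives $G(x)\ge c^2\Delta(x)/(8R)$. □

Within an exact sweep, earlier steps might block the good direction before its turn comes. Damping prevents this.

**Lemma 8.** *A sweep along $m$ directions with $\omega=\frac12$, started at $x_0$, decreases $J$ by at least $2^{-m}G(x_0)$. Consequently $T(A,\mathcal E,\frac12)\le2^{m+1}\sigma(A,\mathcal E)$.*

*Proof.* Let $x_k$ be the intermediate iterates. Each $x_{k+1}$ is the midpoint of $x_k$ and a line minimizer, and the energies of both are at most $J(x_0)$. By induction and convexity,

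$$x_k=2^{-k}x_0+(1-2^{-k})y_k\qquad\text{with }J(y_k)\le J(x_0).$$

Choose $k$ and $u\in\mathbb Rv_{k+1}$ with $J(x_0+u)=J(x_0)-G(x_0)$. Convexity gives $J(x_k+2^{-k}u)\le J(x_0)-2^{-k}G(x_0)$. The minimizer on $x_k+\mathbb Rv_{k+1}$ is at least as good. Hence

$$J(x_m)\le J(x_{k+1})\le J(x_0)-2^{-k-1}G(x_0).$$

Each sweep thus multiplies $\Delta$ by at most $1-2^{-m}/\sigma(A,\mathcal E)$, which implies the bound on $T$. □

### 4.3 The Direction Sets

*Proof of the upper bounds in Theorem 1.* By Lemma 8 it suffices to bound $\sigma$. We give four constructions, each with at most $m_*\le2^N$ directions.

*(a) $m_0$ directions.* Take one vector from each line of $\mathcal L_1$. By Lemmas 1 and 2, these vectors $\gamma$-span every $L\in\mathcal L$ in the Euclidean inner product, with $\gamma$ depending only on $\varphi$. Lemma 7 with $B=I$ gives $\sigma\le C\kappa$. This proves part 2.

*(b) $m_*$ directions.* For each $L\in\mathcal L$ choose a face $F$ with $\operatorname{lin}F=L$. Since $F$ is pointed, it has a facet $F'$. Let $v_L\in L$ be nonzero and $A$-orthogonal to $\operatorname{lin}F'$. By induction on the dimension, $\mathcal E=\{v_L\mid L\in\mathcal L\}$ contains an $A$-orthogonal basis of every $L\in\mathcal L$. Lemma 7 with $B=A$ and $\gamma=n^{-1/2}$ proves part 4.

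*(c) $m_1$ directions.* Fix a subspace $W$, and let $\Pi$ be the Euclidean projection onto $W^\perp$. Let $\mathcal E_W$ contain one vector from each line of $\mathcal L_1\cup\mathcal D(W)$, so that $|\mathcal E_W|\le m_1$. We claim that $\mathcal E_W$ $\gamma$-spans every $L\in\mathcal L$ with respect to $B_\epsilon=\Pi+\epsilon I$, with $\gamma$ independent of $\epsilon\in(0,1]$.

Write $w\in L$ as $w_1+w_2$, where $w_1$ is the Euclidean projection of $w$ onto $L\cap W$. Then $|w_1|\le|w|$ and $|w_2|\le C|\Pi w|$, with $C$ depending on $\varphi$ and $W$. By Lemma 1 we can expand $w_1$ in a fixed basis of $L\cap W$ taken from $\mathcal E_W$, and $w_2$ in a fixed basis of $L$ taken from $\mathcal E_W$. The $B_\epsilon$-norms of all terms add up to at most

$$C(\sqrt\epsilon\,|w_1|+|w_2|)\le C'\|w\|_{B_\epsilon}.$$

Lemma 2 proves the claim.

Now put

$$\sigma_1(\kappa)=\sup_{\operatorname{cond}A\le\kappa}\ \inf_{|\mathcal E|\le m_1}\sigma(A,\mathcal E).$$

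By (a), $\sigma_1(\kappa)\le C\kappa$. We show that $\sigma_1(\kappa)=o(\kappa)$. Otherwise there are $c>0$, numbers $\kappa_k\to\infty$ and matrices $A_k$ with $\operatorname{cond}A_k\le\kappa_k$, such that $\sigma(A_k,\mathcal E)\ge c\kappa_k$ whenever $|\mathcal E|\le m_1$.

Along a subsequence, $\tilde A_k=A_k/\lambda_{\max}(A_k)$ converges to a matrix $\tilde A$. Let $W=\ker\tilde A$, so that $\mu\Pi\preceq\tilde A\preceq\Pi$ for some $\mu\in(0,1]$. With $\epsilon_k=\|\tilde A_k-\tilde A\|+1/\kappa_k\to0$ and $I\preceq\kappa_k\tilde A_k$ we get

$$\tilde A_k\preceq B_{\epsilon_k}\preceq\mu^{-1}(1+2\epsilon_k\kappa_k)\tilde A_k.$$

Lemma 7 gives $\sigma(A_k,\mathcal E_W)=o(\kappa_k)$, a contradiction.

Finally we use two standard facts from real algebraic geometry [1]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A positive semialgebraic function on $[1,\infty)$ is asymptotic to $a\kappa^\theta$ for some $a>0$ and $\theta\in\mathbb Q$. By (A1) and the first fact, $\sigma_1$ is semialgebraic. Since it is $o(\kappa)$, its exponent satisfies $\theta<1$. Hence $\sigma_1(\kappa)\le C\kappa^{1-\eta}$ with $\eta=1-\theta$.

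*(d) $m_*-1$ directions.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $q_1,\dots,q_n$. Put $R=\kappa^{1/(n-1)}$ and choose $k\ge2$ with $\lambda_{k-1}\le R\lambda_k$. Obtain $B$ from $A$ by raising $\lambda_k$ to $\lambda:=\lambda_{k-1}$. Then $A\preceq B\preceq RA$. We show that construction (b) for $B$ has a redundant direction. All constants below depend only on $\varphi$.

Let $W=\operatorname{span}(q_{k+1},\dots,q_n)$. By Lemma 1 and compactness of the Grassmannian, some $L\in\mathcal L_k$ satisfies $\operatorname{dist}(z,W)\ge c|z|$ for all $z\in L$. The space $L\cap\operatorname{span}(q_{k-1},\dots,q_n)$ contains a plane $U$. We have

$$\|z\|_B^2\ge c^2\lambda|z|^2\ \text{ on }L,\qquad\|z\|_B^2\le\lambda|z|^2\ \text{ on }U.\tag{5}$$

Let $F$ be a face with $\operatorname{lin}F=L$. Since $F$ is pointed, the unit normals in $L$ of its facets span $L$. So there are two such normals $a,a'$ for which $z\mapsto(\langle a,z\rangle,\langle a',z\rangle)$ maps $U$ onto $\mathbb R^2$. By compactness of the set of planes in $L$, they can be chosen so that the inverse map has norm at most $C$.

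Given $w\in L$, take $z\in U$ with $\langle a,z\rangle=\langle a,w\rangle$ and $\langle a',z\rangle=0$. By (5), $\|z\|_B\le C\|w\|_B$. Both $w-z$ and $z$ lie in direction spaces of facets of $F$.

Now carry out (b) for $B$ and delete $v_L$. The facet spaces of $F$ keep their orthogonal bases. By Lemma 2, the remaining directions still $\gamma$-span $L$ for some $\gamma=\gamma(\varphi)$. Every other member of $\mathcal L$ either keeps its orthogonal basis, or is the orthogonal sum of $L$ and of lines spanned by remaining directions. Lemmas 2 and 7 give $\sigma\le CR$. Together with (c), this proves part 3. □

## 5 Applications

### 5.1 Bound Constraints

For $\varphi=\chi_{[0,1]^n}$, the members of $\mathcal L$ are the coordinate subspaces $\mathbb R^S$ with $\emptyset\ne S\subset\{1,\dots,n\}$.

**Corollary 1.** *For $n\ge3$ we have $m_0=n$, $m_1=n+\binom n{\lceil n/2\rceil}$ and $m_*=2^n-1$.*

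*Proof.* Only $m_1$ needs an argument, and (2) gives the lower bound. If $w$ spans a line of $\mathcal D(W)$, then this line equals $W\cap\mathbb R^{\operatorname{supp}w}$. Such vectors are the elementary vectors of $W$ in the sense of Rockafellar [12]. Different lines therefore have incomparable supports. By Sperner's theorem [13], a family of pairwise incomparable subsets of an $n$-set has at most $\binom n{\lceil n/2\rceil}$ members. □

Theorem 2 rests on two observations. A random face is parallel only to sparse search directions, and a random subspace is far from all sparse vectors. The second is a standard argument in the tradition of Kashin [7], which we include for completeness.

*Proof of Theorem 2, part 1.* Put $k=\lfloor n/2\rfloor$ and $b=\lceil\beta n\rceil$. Fix $\beta=\beta(\delta)\in(0,\frac1{10})$ so small that, for large $n$,

$$\binom n{2b}<2^{-(1-\delta)n}\binom nk.\tag{6}$$

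*The matrix.* Let $\Gamma$ be a $q\times n$ matrix with independent standard Gaussian entries, where $q=k-b\ge n/4$. Put $\rho=28^{-1/\beta}$. For a fixed unit vector $v$, bounding the Gaussian density by its maximum gives

$$\mathbb P\big(|\Gamma v|\le2\rho\sqrt n\big)\le\big(2\rho\sqrt{en/q}\big)^q\le(7\rho)^q.$$

The set of unit vectors with at most $k-2b$ nonzero entries has a $(\rho/3)$-net of size at most $2^n(7/\rho)^{k-2b}$. So $|\Gamma v|>2\rho\sqrt n$ on the whole net, except with probability at most $14^n\rho^b\le2^{-n}$.

We also have $\mathbb P(\|\Gamma\|>\sqrt q+\sqrt n+t)\le e^{-t^2/2}$ for $t>0$ [2, Thm. II.13]. Hence we can fix $\Gamma$ with $\|\Gamma\|\le3\sqrt n$ for which the bound on the net holds. Then $|\Gamma v|\ge\rho\sqrt n\,|v|$ for all $v$ with at most $k-2b$ nonzero entries. For $W=\ker\Gamma$ this gives

$$\operatorname{dist}(v,W)\ge\tfrac\rho3|v|\qquad\text{whenever }|\operatorname{supp}v|\le k-2b.\tag{7}$$

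Let $A$ be the identity on $W^\perp$ and $\kappa^{-1}$ times the identity on $W$.

*The face.* Let $\mathcal E$ be given, and let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$. A fixed set of size $r$ lies in $S$ with probability at most $2^{-r}$. If $r>k-2b$, this probability is also at most $\binom n{2b}/\binom nk$, which is less than $1/m$ by (6). A union bound yields a set $S$ such that

$$|\operatorname{supp}v|\le\min\{\log m,\ k-2b\}\qquad\forall v\in\mathcal E\cap\mathbb R^S.$$

*The error.* The space $W\cap\mathbb R^S$ has dimension at least $b$. Let $w$ be a vertex of its intersection with $[-1,1]^n$. At least $b$ entries of $w$ have modulus one, so $\|w\|_A^2\ge b/\kappa$. For $v\in\mathcal E\cap\mathbb R^S$ we have $\|v\|_A\ge\rho|v|/3$ by (7), and

$$|\langle v,w\rangle_A|=\kappa^{-1}|\langle v,w\rangle|\le\kappa^{-1}\sqrt{\log m}\,|v|.$$

Lemma 3 applies with $\gamma^2=9\log m/(\rho^2b\kappa)$. This proves the claim with $c_\delta=\beta\rho^2/108$. □

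*Proof of Theorem 2, part 2.* Let $n\ge16$ and $s=\lfloor\frac18\log m\rfloor$. Then $1\le s\le\min\{n,\kappa\}$ and $s\ge\frac1{16}\log m$. Partition the coordinates into $\lceil n/s\rceil\le2n/s$ blocks of size at most $s$. Let $\mathcal E$ consist of all nonzero integer vectors that are supported in one block and have $\ell^1$-norm at most $2s$. Then

$$|\mathcal E|\le n\,2^s\binom{3s}s\le n\,16^s\le m.$$

Scale $J$ so that $\kappa^{-1}I\preceq A\preceq I$. For $x\ne x^*$ put $g=f-Ax$, $d=x^*-x$ and

$$D=\langle g,d\rangle=\Delta(x)+\tfrac12\|d\|_A^2.$$

Then $|d|^2\le2\kappa D$. If each $u_i$ lies between $0$ and $d_i$, then $x+u$ is feasible and $J(x)-J(x+u)\ge\langle g,u\rangle-\frac12|u|^2$.

Among the indices with $g_id_i>0$, let $I_1$ contain those with $|g_i|\ge(s/\kappa)|d_i|$, and let $I_2$ contain the rest. At least one of the sums $\sum_{I_1}g_id_i$ and $\sum_{I_2}g_id_i$ is at least $D/2$.

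In the first case, some $i\in I_1$ has $g_id_i\ge D/(2n)$. The vector $u=(s/\kappa)d_ie_i$ decreases $J$ by at least $\frac12g_iu_i\ge sD/(4\kappa n)$.

In the second case, the Cauchy–Schwarz inequality gives $\sum_{I_2}g_i^2\ge D/(8\kappa)$. So the restriction $g'$ of $g$ to the part of $I_2$ in some block satisfies $|g'|^2\ge sD/(16\kappa n)$. Round the entries of $g'$ towards zero to multiples of $|g'|/(2\sqrt s)$, and call the result $u$. Then $u$ is a multiple of an element of $\mathcal E$, each $u_i$ lies between $0$ and $d_i$, and $|u|\ge|g'|/2$. The decrease is at least $\frac12|u|^2\ge sD/(128\kappa n)$.

In both cases $G(x)\ge s\Delta(x)/(128\kappa n)$, and the claim follows. □

### 5.2 The Gibbs Simplex

Let $\varphi$ be the indicator function of the Gibbs simplex with $p\ge5$ phases, regarded within its affine hull. The members of $\mathcal L$ are the spaces $\{z\in\mathbb R^S\mid\sum_iz_i=0\}$ with $|S|\ge2$. The proof of Corollary 1 gives

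$$m_0=\binom p2,\qquad m_1=\binom p2+\binom p{\lceil p/2\rceil},\qquad m_*=2^p-p-1.$$

The Allen–Cahn problem of [4, 8] with obstacle potential is posed on a product of $r$ such simplices, one for each grid node. For this polytope, $m_0=r\binom p2$ and $m_*=(2^p-p)^r-1$. By (2), $m_1$ is exponential in $r$ as well. Hence a set of polynomially many fixed directions can improve the worst-case exponent of $\kappa$ only on a restricted class of matrices, once $r$ is large.

### 5.3 Discontinuous Galerkin Methods

Consider a single element with $p\ge2$ shape functions and $Q\ge p$ quadrature points. As in [4], the nonsmooth term is

$$\varphi(y)=\sum_{k=1}^Qw_k\Phi(\langle b_k,y\rangle),$$

where $b_k\in\mathbb R^p$ holds the values of the shape functions at the $k$-th point. Assume that all $w_k>0$ and that $\Phi:\mathbb R\to\mathbb R$ is convex and piecewise affine with a finite, nonempty set of kinks. Assume also that any $p$ of the $b_k$ are linearly independent. This last condition holds, for example, for polynomials of degree $p-1$ on an interval.

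Then (A1) and (A2) hold. The members of $\mathcal L$ are the spaces $\bigcap_{k\in I}b_k^\perp$ with $|I|\le p-1$, and these are distinct. Hence

$$m_0=\binom Q{p-1},\qquad m_*=\sum_{i=0}^{p-1}\binom Qi.$$

For $Q\ge3p$, each term of this sum is at most half the next one, so $m_*\le2m_0$. For these local problems, damped sweeps reach a rate independent of the matrix with at most twice as many directions as convergence itself requires.
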